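# DIMENSION LIMITS FOR THE EXPANSION OF OPTIMAL SOLUTIONS IN CONVEX STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Shapiro 1993 showed that, under regularity conditions, $o_p(n^{-1})$-optimal solutions of a sampled stochastic program agree up to $o_p(n^{-1/2})$ with the solution of the true program tilted by one random vector. We determine how fast the program may grow with the sample size $n$. Our programs have a convex compact feasible set in $\Re^m$ and a strongly convex expected cost. The cost is a convex deterministic term plus a convex Lipschitz random term. The random term depends on at most $d$ linear forms in each scenario and is almost surely differentiable at the true solution. With the Lipschitz and convexity constants fixed, the expansion holds uniformly over this class if and only if $m=o(n)$ and $md=O(n)$. If the deterministic term is itself strongly convex, the second condition drops out, and for large $n$ and $2\le m\le n$ the worst-case remainder of exact solutions has order $m^{1/6}n^{-2/3}$. The counterexamples are programs with fixed linear recourse. The one for the second condition uses approximate solutions.

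**1. Introduction.** This paper asks how many decision variables the first-order asymptotic theory of stochastic programming can accommodate. Let $\xi_1,\xi_2,\dots$ be independent copies of a random vector $\xi$, let $S\subset\Re^m$, and consider a cost $h(x,\xi)=c(x)+Q(x,\xi)$. Put $f(x)=Eh(x,\xi)$ and $\psi_n(x)=n^{-1}\sum_{i=1}^nh(x,\xi_i)$. We compare the sampled program

$$(\hat P_n)\qquad \text{minimize }\psi_n(x)\quad\text{subject to }x\in S$$

with the tilted true program

$$(P_v)\qquad \text{minimize }f(x)+v\cdot x\quad\text{subject to }x\in S.$$

Let $\bar x(v)$ solve $(P_v)$, and put $x_0=\bar x(0)$ and $Z_n=\nabla(\psi_n-f)(x_0)$. By Shapiro 1993, Theorem 2.1, consistent $\epsilon_n$-optimal solutions $\hat x_n$ of $(\hat P_n)$ with $\epsilon_n=o_p(n^{-1})$ satisfy

$$\hat x_n=\bar x(Z_n)+o_p(n^{-1/2}).\tag{1.1}$$

The hypotheses are uniqueness and uniform second-order growth (Assumptions A1 and A3 there), and three conditions B1–B3 on the gradient of $\psi_n-f$, the last of which goes back to Huber 1967. Neither $f$ nor $\bar x(\cdot)$ has to be differentiable. The main application is to fixed recourse, where

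$$Q(x,\xi)=\inf\{q\cdot y: Wy=b-Ax,\ y\ge0\},\qquad \xi=(b,A,q).\tag{1.2}$$

In that theorem the program is fixed. We let it change with $n$, within the class of convex programs for which $Q$ is Lipschitz and $f$ is strongly convex, with fixed constants (Assumptions D1–D4 below). Two dimensions turn out to matter. One is $m$. The other is the number $d$ of linear forms of $x$ on which a single scenario depends, which in (1.2) is the rank of $A$. We prove that (1.1) holds uniformly over the class if and only if

$$m=o(n)\quad\text{and}\quad md=O(n).\tag{1.3}$$

Thus $o(n)$ variables are allowed when $d$ is bounded, but only $O(n^{1/2})$ when $d=m$. If $c$ is itself strongly convex, then $d$ plays no role. In that case, for $2\le m\le n$ and $n\ge64$, the worst-case root mean square remainder of exact solutions is within absolute constant factors of

$$r=m^{1/6}n^{-2/3}=n^{-1/2}(m/n)^{1/6}.\tag{1.4}$$

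No other function of the sample gradients at $x_0$ attains a smaller order. The positive results do not use B3 or any density assumption. Each counterexample, regarded as a fixed program, satisfies A1, A3 and B1–B3.

For sample quantiles the remainder has order $n^{-3/4}$ in probability (Bahadur 1966, Kiefer 1967). Convex $M$-estimators in fixed dimension, with $f$ twice differentiable at $x_0$, are treated in Niemiro 1992 and, under constraints, in Brunel 2025. Expansions in growing dimension appear in He and Shao 2000, Bellec and Kuchibhotla 2019 and Chen, Fu, Tu and Zhang 2026. The last paper is closest to our subject, since it deals with nonsmooth sampled programs, including fixed recourse. For regression-type costs it obtains a relative remainder $(m/n)^{1/4}$ up to logarithms, assuming a smooth conditional density, sub-Gaussian covariates and an interior solution. Smoothness conditions of this kind are absent here, and (1.4) shows that the exponent then changes.

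Distribution-free results are available for the size of the error. When $c$ is strongly convex, exact solutions satisfy $\hat x_n-x_0=O_p(n^{-1/2})$ in every dimension (Shalev-Shwartz et al. 2009). Without strong convexity the error depends on the dimension (Feldman 2016, Carmon, Livni and Yehudayoff 2023, Burla and Livni 2026). These results do not identify the leading term of the error.

Section 2 treats strongly convex $c$, and §3 proves sufficiency of (1.3). The counterexamples and the resulting characterization are in §4. We write $C$ for absolute constants, which may change from line to line, and $\|Y\|_{L^2}=(E\|Y\|^2)^{1/2}$. A function $\Phi$ is called *strongly convex* if $\Phi-\frac12\|\cdot\|^2$ is convex on $S$. Approximate solutions are taken to be measurable, and $\xi_0$ denotes a copy of $\xi$ independent of everything else.

**2. The remainder in the case of strongly convex first-stage cost.** We begin with the assumptions used throughout the paper. Let $1\le d\le m$.

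ASSUMPTION D1. *The set $S$ is nonempty, convex and compact. The functions $c$ and $Q(\cdot,\xi)$ are finite and convex on $\Re^m$, and $Q(x,\cdot)$ is integrable.*

ASSUMPTION D2. *There is a measurable family of orthogonal projectors $\Pi(\xi)$, of rank at most $d$, such that $|Q(x,\xi)-Q(y,\xi)|\le\|\Pi(\xi)(x-y)\|$ for all $x,y$.*

ASSUMPTION D3. *The function $f$ is strongly convex.*

ASSUMPTION D4. *With probability one, $Q(\cdot,\xi)$ is differentiable at $x_0$.*

Let $\mathscr P(m,d)$ be the class of these programs, and $\mathscr P_s(m,d)$ the subclass in which $c$ is strongly convex. Both classes increase with $m$ and $d$, since one can append coordinates constrained to be zero.

A function (1.2) satisfies D2 if it is 1-Lipschitz in $x$ and $\operatorname{rank}A\le d$. For $d=m$, D2 is just the Lipschitz condition. A Lipschitz constant $L$ and a convexity modulus $\alpha$ are reduced to one by measuring $x$ in units of $L/\alpha$ and costs in units of $L^2/\alpha$.

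In this section and the next, $n\ge\max\{m,2\}$. Translating, and subtracting $h(x_0,\xi)$ from the cost, we assume that $x_0=0$, $c(0)=0$ and $Q(0,\xi)=0$. Put

$$s(\xi)=\nabla Q(0,\xi),\qquad g(x,\xi)=Q(x,\xi)-s(\xi)\cdot x,\qquad c_0(x)=c(x)+Es(\xi)\cdot x.$$

The function $g(\cdot,\xi)$ is nonnegative, convex and 2-Lipschitz. Its nonnegativity is also the starting point of Carmon, Livni and Yehudayoff 2023. The optimality condition at $x_0$ gives $c_0\ge0$ on $S$. For $I\subset\{1,\dots,n\}$ let

$$\bar g=Eg(\cdot,\xi),\qquad g_I=|I|^{-1}\sum_{i\in I}g(\cdot,\xi_i),\qquad \Psi_I(x)=c_0(x)+g_I(x)+Z_n\cdot x.$$

Then $f=c_0+\bar g$ and $\psi_n=\Psi_{\{1,\dots,n\}}$. Also $Z_n=n^{-1}\sum_i s(\xi_i)-Es(\xi)$, so $E\|Z_n\|^2\le1/n$. By D3 the mapping $\bar x(\cdot)$ is 1-Lipschitz, and the optimal value $\vartheta(v)$ of $(P_v)$ satisfies

$$\vartheta(v+w)\ge\vartheta(v)+w\cdot\bar x(v)-\tfrac12\|w\|^2.\tag{2.1}$$

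We shall replace minimizers by Gibbs measures and then change one observation at a time. The second device is that of Bousquet and Elisseeff 2002. Stability of strongly log-concave Gibbs measures was exploited in private optimization by Gopi, Lee and Liu 2022.

Let $\Phi$ be continuous and strongly convex, and let $\beta>0$. The *Gibbs measure* $\nu$ is the probability measure on $S$ with density proportional to $e^{-\beta\Phi}$ with respect to Lebesgue measure on the affine hull of $S$. We write $\nu(\phi)$ for integrals and $\|\cdot\|_p$ for the norm of $L^p(\nu)$. Three standard facts are needed:

$$\nu(\Phi)\le\min_S\Phi+m/\beta,\tag{2.2}$$

$$\nu(e^{u-\nu(u)})\le e^{\kappa^2/(2\beta)}\quad\text{and}\quad\|u-\nu(u)\|_2\le\kappa\beta^{-1/2}\qquad\text{for $\kappa$-Lipschitz }u,\tag{2.3}$$

$$\|\ell\|_2\le C\|\ell\|_1\qquad\text{for affine }\ell.\tag{2.4}$$

For (2.2), contracting $S$ toward the minimizer shows that $\beta^m\int_Se^{-\beta(\Phi-\min\Phi)}$ is nondecreasing in $\beta$, and one differentiates the logarithm. Statement (2.3) is the concentration inequality for strongly log-concave measures (see Bobkov and Ledoux 2000). Statement (2.4) is the comparison of moments of a log-concave random variable (Borell 1974).

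For convex $\phi$ let $J_\nu(\phi)=\nu(\phi)-\phi(x_\nu)\ge0$, where $x_\nu$ is the mean of $\nu$.

LEMMA 2.1. *Let $u$ be $\kappa$-Lipschitz with $\mu=\kappa\beta^{1/2}\le16$, and let $\nu'$ be the probability measure proportional to $e^{-\beta u}\nu$. If $\phi$ is nonnegative, convex and 2-Lipschitz on $\Re^m$, then*

$$|\nu'(\phi)-\nu(\phi)|\le C\{\mu\,\nu(\phi)+J_\nu(\phi)+\mu^2\beta^{-1/2}\}.$$

PROOF. Put $Y=-\beta(u-\nu(u))$. By (2.3), $\nu(e^{tY})\le e^{t^2\mu^2/2}$ for all real $t$. Hence $\|Y\|_8\le C\mu$, $\|e^{|Y|}\|_8\le C$ and $1\le\nu(e^Y)\le1+C\mu^2$. Since $|e^Y-1|\le|Y|e^{|Y|}$, the function $\chi=d\nu'/d\nu-1=e^Y/\nu(e^Y)-1$ satisfies $\|\chi\|_4\le C\mu$.

Write $\phi=\ell+B$, where $\ell$ is a supporting affine function at $x_\nu$, and put $J=J_\nu(\phi)$. Then $B$ is nonnegative and 4-Lipschitz, and $\nu(B)=J\le\nu(\phi)$. Thus $\|\ell\|_1\le2\nu(\phi)$, and (2.4) gives $|\nu(\chi\ell)|\le C\mu\,\nu(\phi)$. From $|\chi|\le1+\chi^2$ and (2.3),

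$$|\nu(\chi B)|\le J+\|\chi\|_4^2\|B\|_2\le J+C\mu^2(J+4\beta^{-1/2}).$$

Adding the two bounds proves the lemma. □

The next lemma shows that a proximal step from $\bar x(Z_n)$ is short. We allow a subsample and an extra tilt because both are needed in §3.

LEMMA 2.2. *Suppose that D1–D4 hold. Let $|I|\ge n/3$, $v\in\Re^m$, $T=Z_n+v$ and $\Psi(x)=\Psi_I(x)+v\cdot x$. Let $y$ minimize $\Psi(x)+\frac12\|x-\bar x(T)\|^2$ over $S$. Then*

$$\Psi(x)\ge\Psi(y)+(\bar x(T)-y)\cdot(x-y)\qquad\text{for all }x\in S,\tag{2.5}$$

$$E\|y-\bar x(T)\|^2+|E\Psi(y)-E\vartheta(T)|\le Cr^2(1+n\|v\|^2).\tag{2.6}$$

PROOF. Inequality (2.5) is the optimality condition for $y$. Write $\bar x=\bar x(T)$ and

$$\Phi_1(x)=\Psi(x)+\tfrac12\|x-\bar x\|^2,\qquad\Phi_0(x)=f(x)+T\cdot x+\tfrac12\|x-\bar x\|^2.$$

Then $\Phi_1-\Phi_0=g_I-\bar g$. Let $\nu_1,\nu_0$ be the corresponding Gibbs measures with $\beta=m/r^2$. We first estimate $e_j=E\nu_j(g_I-\bar g)$ for $j=0,1$.

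For $i\in I$, let $\nu_j^i$ be obtained by replacing $\xi_i$ with $\xi_0$. By exchangeability,

$$e_1=\frac1{|I|}\sum_{i\in I}E(\nu_1-\nu_1^i)(g(\cdot,\xi_i)),\qquad e_0=\frac1{|I|}\sum_{i\in I}E(\nu_0^i-\nu_0)(g(\cdot,\xi_0)).$$

The replacement changes $g_I$ by a $12/n$-Lipschitz function, and it moves each of $T$ and $\bar x$ by at most $2/n$. So it changes $\Phi_j$ by a $16/n$-Lipschitz function. Lemma 2.1 therefore applies with $\nu=\nu_j$ and

$$\mu=16(m/n)^{1/3}=16nr^2,\qquad\mu^2\beta^{-1/2}=256r^2.$$

Since $\nu(\phi)$ and $J_\nu(\phi)$ are linear in $\phi$, averaging over $i$ or over $\xi_0$ gives

$$|e_1|\le CE\{nr^2\nu_1(g_I)+J_{\nu_1}(g_I)+r^2\},\qquad|e_0|\le CE\{nr^2\nu_0(\bar g)+J_{\nu_0}(\bar g)+r^2\}.$$

The function $\Phi_1-g_I$ is convex, so (2.2) yields $J_{\nu_1}(g_I)\le J_{\nu_1}(\Phi_1)\le r^2$. Because $c_0\ge0$ and $\|\bar x\|\le\|T\|$, we have $\Phi_1\ge g_I-\frac32\|T\|^2$ on $S$ and $\Phi_1(0)\le\frac12\|T\|^2$. Hence $\nu_1(g_I)\le2\|T\|^2+r^2$, again by (2.2). The same two bounds hold for $\nu_0$ and $\bar g$. As $E\|T\|^2\le n^{-1}+\|v\|^2$ and $r^2\le n^{-1}$, it follows that

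$$|e_0|+|e_1|\le Cr^2(1+n\|v\|^2).\tag{2.7}$$

Now $\min_S\Phi_0=\vartheta(T)$ and $\Phi_0(x)\ge\vartheta(T)+\frac12\|x-\bar x\|^2$ on $S$. Also $\nu_1(\Phi_1)-r^2\le\min_S\Phi_1\le\nu_0(\Phi_1)$. Taking expectations and applying (2.2) to $\nu_0$, we obtain

$$\tfrac12E\nu_1(\|\cdot-\bar x\|^2)+e_1-r^2\le E\min_S\Phi_1-E\vartheta(T)\le r^2+e_0.\tag{2.8}$$

Finally, strong convexity and (2.2) give $\nu_1(\|\cdot-y\|^2)\le2r^2$, and $\Psi(y)=\min_S\Phi_1-\frac12\|y-\bar x\|^2$. Together with (2.7) and (2.8), these facts imply (2.6). □

From now on $y_n$ denotes the point $y$ for $I=\{1,\dots,n\}$ and $v=0$. Thus $\|y_n-\bar x(Z_n)\|_{L^2}\le Cr$.

THEOREM 2.1. *Consider a program in $\mathscr P_s(m,d)$, and let $n\ge\max\{m,2\}$. If $\hat x_n$ is an $\epsilon$-optimal solution of $(\hat P_n)$ for a constant $\epsilon\ge0$, then*

$$\|\hat x_n-\bar x(Z_n)\|_{L^2}\le C(m^{1/6}n^{-2/3}+\epsilon^{1/2}).$$

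PROOF. Here $\psi_n$ is strongly convex, so $\frac12\|x-y_n\|^2$ can be added to the right side of (2.5). Taking $x=\hat x_n$ gives

$$\tfrac12\|\hat x_n-y_n\|^2\le\epsilon+\|y_n-\bar x(Z_n)\|\,\|\hat x_n-y_n\|.$$

Hence $\|\hat x_n-y_n\|\le2\|y_n-\bar x(Z_n)\|+(2\epsilon)^{1/2}$, and Lemma 2.2 applies. □

**3. Mutual information approach.** When only $f$ is strongly convex, the point $y_n$ is still nearly stationary for $(\hat P_n)$. What must be excluded is that $\psi_n$ is almost affine along a long segment starting at $y_n$. The difficulty is that this segment depends on the sample.

We weaken the dependence by adding noise. This combines ideas from differential privacy (Dwork et al. 2015), margin bounds (Langford and Shawe-Taylor 2002) and information bounds at one or several scales (Xu and Raginsky 2017, Asadi, Abbe and Verdú 2018).

Suppose that D1–D4 hold and that $\hat x_n$ is $\epsilon$-optimal for a constant $\epsilon$. Put $X=(\hat x_n,y_n)\in\Re^{2m}$. For $z=(x,y)$ define the midpoint gap

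$$\Delta(z,\xi)=\tfrac12Q(x,\xi)+\tfrac12Q(y,\xi)-Q\bigl(\tfrac12(x+y),\xi\bigr)\ge0.$$

Let $G=(G_1,G_2)$ and $G'$ be standard normal vectors in $\Re^{2m}$ and $\Re^m$, independent of each other and of everything else. Put $\Lambda=2\log(en/m)$ and $k=\lfloor n/2\rfloor$. For $a\ge1$ and $\sigma>0$ define

$$U=Z_n+4a\Lambda^{1/2}n^{-1}G',\qquad V=X+\sigma G,\qquad H(\sigma,a)=\mathcal I(X;V\mid\mathscr H).$$

Here $\mathcal I$ is conditional mutual information and $\mathscr H$ is generated by $\xi_1,\dots,\xi_k,U$. Since $(m\Lambda)^{1/2}/n=r(m/n)^{1/3}\Lambda^{1/2}\le Cr$, we have

$$\|U-Z_n\|_{L^2}+\|y_n-\bar x(U)\|_{L^2}\le Car.\tag{3.1}$$

LEMMA 3.1. *For $t=4a\sigma(d+\Lambda)^{1/2}$,*

$$P\{\Delta(X,\xi_0)>3t\}\le\frac Cn\Bigl[\sum_{i=1}^nP\{\Delta(X,\xi_i)>t\}+H(\sigma,a)\Bigr]+Ce^{-a^2\Lambda}.$$

PROOF. Put $p=e^{-a^2\Lambda}$. By D2,

$$|\Delta(V,\xi)-\Delta(X,\xi)|\le\sigma\bigl(\|\Pi(\xi)G_1\|+\|\Pi(\xi)G_2\|\bigr).$$

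For fixed $\xi$, the sum in parentheses is a $\sqrt2$-Lipschitz function of $G$ with mean at most $2d^{1/2}$. Gaussian concentration therefore gives

$$P\{|\Delta(V,\xi_i)-\Delta(X,\xi_i)|>t\}\le p,\qquad 0\le i\le n.\tag{3.2}$$

Fix $i>k$ and write $\zeta_i=(\xi_1,\dots,\xi_{i-1})$. For a nonrandom argument $\xi$ let

$$\pi(\zeta_i,U,\xi)=P\{\Delta(V,\xi)>2t\mid\zeta_i,U\}.$$

Let $U^i$ be $U$ with $\xi_i$ replaced by $\xi_0$. Given $\xi_0,\dots,\xi_n$, the vectors $U^i$ and $U$ are normal with the same covariance. Their means are $\mu$ standard deviations apart, where $\mu\le(2a\Lambda^{1/2})^{-1}\le\frac12$. Under the law of $U^i$, the logarithm of their likelihood ratio is $N(\mu^2/2,\mu^2)$. It exceeds one with probability at most $e^{-1/(4\mu^2)}\le p$. Exchanging $\xi_0$ and $\xi_i$, we get

$$P\{\Delta(V,\xi_0)>2t\}=E\pi(\zeta_i,U,\xi_0)=E\pi(\zeta_i,U^i,\xi_i)\le e\,E\pi(\zeta_i,U,\xi_i)+p.\tag{3.3}$$

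Let $P_1$ be the law of $(\zeta_i,U,\xi_i,V)$. Let $P_2$ be obtained from it by making $\xi_i$ and $V$ conditionally independent given $(\zeta_i,U)$. The relative entropy of $P_1$ with respect to $P_2$ is $\mathcal I(\xi_i;V\mid\zeta_i,U)$. It dominates the squared Hellinger distance, and hence $(P_1(F)^{1/2}-P_2(F)^{1/2})^2$ for every event $F$. Taking $F=\{\Delta(V,\xi_i)>2t\}$ gives

$$E\pi(\zeta_i,U,\xi_i)=P_2(F)\le2P\{\Delta(V,\xi_i)>2t\}+2\mathcal I(\xi_i;V\mid\zeta_i,U).\tag{3.4}$$

By the chain rule and the data processing inequality,

$$\sum_{i>k}\mathcal I(\xi_i;V\mid\zeta_i,U)=\mathcal I(\xi_{k+1},\dots,\xi_n;V\mid\mathscr H)\le H(\sigma,a).$$

Average (3.3) and (3.4) over $i>k$, and use (3.2) on both sides. □

THEOREM 3.1. *Consider a program in $\mathscr P(m,d)$, and let $n\ge\max\{m,2\}$. If $\hat x_n$ is an $\epsilon$-optimal solution of $(\hat P_n)$ for a constant $\epsilon\ge0$, then*

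$$\|\hat x_n-\bar x(Z_n)\|_{L^2}\le C\Bigl(m^{1/6}n^{-2/3}+\frac{(md)^{1/2}}n+\epsilon^{1/2}\Bigr).\tag{3.5}$$

PROOF. Put $R=\|\hat x_n-y_n\|_{L^2}$, which is finite because $S$ is compact, and let $\rho\ge R+r$. By (3.1), the $L^2$ distance from $X$ to the $\mathscr H$-measurable vector $(\bar x(U),\bar x(U))$ is at most $Ca\rho$. The normal distribution maximizes entropy for a given second moment, so

$$H(\sigma,a)\le m\log\{1+Ca^2\rho^2/(m\sigma^2)\}.$$

For $u>0$ choose

$$a=\max\{1,u\}^{1/8},\qquad\sigma=u\rho/(am^{1/2}),$$

and denote the resulting $H(\sigma,a)$ by $H_u$. Then $t=4u\rho((d+\Lambda)/m)^{1/2}$, and

$$H_u/m\le\log(1+Ca^4u^{-2}),\qquad e^{-a^2\Lambda}\le(m/n)^2e^{-2a^2}.\tag{3.6}$$

Both right sides are integrable over $u\in(0,\infty)$. Integrating Lemma 3.1 with respect to $t$ gives

$$E\Delta(X,\xi_0)\le\frac Cn\sum_{i=1}^nE\Delta(X,\xi_i)+C\rho\lambda\Theta,\tag{3.7}$$

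where

$$\lambda=\frac{(m(d+\Lambda))^{1/2}}n\le\frac{(md)^{1/2}}n+Cr,\qquad\Theta=\frac mn+\int_0^\infty\frac{H_u}m\,du\le C.$$

The midpoint gap of $c$ is nonnegative, so (3.7) remains true with $h$ in place of $Q$ in the definition of $\Delta$. Its left side is then the expected midpoint gap of $f$, which is at least $R^2/8$ by D3. By (2.5) at the midpoint and by $\epsilon$-optimality, the midpoint gap of $\psi_n$ is at most

$$\tfrac12\epsilon+\tfrac12\|y_n-\bar x(Z_n)\|\,\|\hat x_n-y_n\|.$$

Consequently

$$R^2\le C(\epsilon+rR+\rho\lambda\Theta).\tag{3.8}$$

With $\rho=R+r$ this gives $R\le C(\epsilon^{1/2}+r+\lambda)$, and (3.5) follows. □

Theorem 3.1 yields the expansion when $md=o(n)$. To reach $md=O(n)$ we show that $\Theta\to0$. The reason is that the first half of the sample already confines $\hat x_n$ to a set which is thin in most directions.

THEOREM 3.2. *For each $n$ consider a program in $\mathscr P(m_n,d_n)$, where $m_n=o(n)$ and $m_nd_n=O(n)$. Let $\hat x_n$ be $\epsilon_n$-optimal for constants $\epsilon_n=o(n^{-1})$. Then $\|\hat x_n-\bar x(Z_n)\|_{L^2}=o(n^{-1/2})$.*

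PROOF. We have $r=o(n^{-1/2})$ and $\lambda=O(n^{-1/2})$. By Theorem 3.1, both $R$ and $\|\hat x_n\|_{L^2}$ are $O(n^{-1/2})$. So we may take $\rho=Kn^{-1/2}$ in (3.8), with $K$ fixed, and it suffices to prove that $\Theta\to0$. By (3.6) and dominated convergence, we need only show that $H_u=o(m)$ for each fixed $u$. For fixed $u$, the number $a$ is constant and $\sigma$ is a constant multiple of $(mn)^{-1/2}$.

For $\tau>0$ let $\tilde X=(\tilde x,\tilde y)=E[X\mid\mathscr H,X+\tau G]$. The identity of Guo, Shamai and Verdú 2005 for the Gaussian channel, applied conditionally on $\mathscr H$, states that

$$H_u=\int_\sigma^\infty E\|X-\tilde X\|^2\,\tau^{-3}\,d\tau.$$

The error $X-\tilde X$ is orthogonal in $L^2$ to both $\tilde X$ and $X+\tau G$. Hence $E\|X-\tilde X\|^2=\tau E(G\cdot\tilde X)$, and it is enough to prove that

$$E(G\cdot\tilde X)=o\bigl((m/n)^{1/2}\bigr)\quad\text{uniformly in }\tau.\tag{3.9}$$

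All estimates below are uniform in $\tau$. For the second component, (3.1) gives

$$E(G_2\cdot\tilde y)=E\{G_2\cdot(\tilde y-\bar x(U))\}\le Car\,m^{1/2}=o\bigl((m/n)^{1/2}\bigr).$$

For the first component we use the following consequence of Lemma 2.2. Let $v$ be a random vector independent of the sample, with $Ev=0$ and $E\|v\|^2\le1/n$. Let $x'$ be any random point of $S$ with $\|x'\|_{L^2}=O(n^{-1/2})$, and let $|I|\ge n/3$. Then

$$E\{\Psi_I(x')+v\cdot x'\}\ge E\vartheta(Z_n)-\tfrac12E\|v\|^2-o(n^{-1}).\tag{3.10}$$

Indeed, apply (2.6) conditionally on $v$. It gives $\|y-\bar x(T)\|_{L^2}\le Cr$, and so $\|y\|_{L^2}=O(n^{-1/2})$. By (2.5), the left side of (3.10) is at least $E\vartheta(Z_n+v)-O(rn^{-1/2})$. Now (3.10) follows from (2.1).

Let $I_1=\{1,\dots,k\}$ and $I_2=\{k+1,\dots,n\}$. Then $\psi_n=(k/n)\Psi_{I_1}+(1-k/n)\Psi_{I_2}$, and (2.6) gives

$$E\psi_n(\hat x_n)\le E\psi_n(y_n)+\epsilon_n\le E\vartheta(Z_n)+o(n^{-1}).$$

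Combining this with (3.10) for $I_2$, $v=0$ and $x'=\hat x_n$, we obtain $E\Psi_{I_1}(\hat x_n)\le E\vartheta(Z_n)+o(n^{-1})$.

The function $\Psi_{I_1}(x)+(U-Z_n)\cdot x$ is convex and $\mathscr H$-measurable. Jensen's inequality and (3.1) therefore give

$$E\Psi_{I_1}(\tilde x)\le E\Psi_{I_1}(\hat x_n)+E\{(U-Z_n)\cdot(\hat x_n-\tilde x)\}\le E\vartheta(Z_n)+o(n^{-1}).$$

Finally, apply (3.10) with $I_1$, $x'=\tilde x$ and $v=-\theta(mn)^{-1/2}G_1$, where $\theta\in(0,1)$ is fixed. We get

$$\theta(mn)^{-1/2}E(G_1\cdot\tilde x)\le\theta^2/(2n)+o(n^{-1}).$$

Since $\theta$ is arbitrary, (3.9) follows. □

**4. A discussion of the dimension conditions.** We now show that neither condition in (1.3) can be relaxed. The first example has a single simple recourse term, and it concerns exact solutions.

THEOREM 4.1. *There is an absolute constant $\kappa_0>0$ with the following property. For $2\le m\le n$ and $n\ge64$, there is a program in $\mathscr P_s(m,1)$, with $c(x)=\frac12\|x\|^2$ and $Q(x,\xi)=(b-a\cdot x)_+$, whose exact sample solution satisfies*

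$$P\{\|\hat x_n-\Gamma\|\ge\kappa_0m^{1/6}n^{-2/3}\}\ge\kappa_0$$

*for every measurable function $\Gamma$ of $\nabla h(x_0,\xi_1),\dots,\nabla h(x_0,\xi_n)$. In particular this holds for $\Gamma=\bar x(Z_n)$.*

PROOF. Let $k=m-1$, write $x=(t,w)\in\Re\times\Re^k$, and let $S$ be the unit ball. Put

$$p=\tfrac12(k/n)^{1/3},\qquad\tau=\tfrac19n^{-1/2},\qquad\theta=\tau/p\le1.$$

Draw a sign $\sigma$ and an index $j\in\{1,\dots,k\}$ uniformly and independently. Independently of these, let

$$Q(x,\xi)=\begin{cases}(2+\sigma t)_+&\text{with probability }1-p,\\[2pt] \frac12\bigl(\theta(t-\tau)+\sigma w_j\bigr)_+&\text{with probability }p.\end{cases}$$

Scenarios of the first kind have constant mean on $S$. Those of the second kind are nonnegative and vanish near zero. Thus $x_0=0$ and D1–D4 hold. Moreover $Z_n=(z,0)$, where $nz$ is the sum of the signs of the observations of the first kind.

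Let $N$ be the number of observations of the second kind, and let $M_j$ be the sum of the signs of those with index $j$. The unconstrained minimizer of $\psi_n$ has norm at most one, so it equals $\hat x_n=(\hat t,\hat w)$. Its optimality conditions imply

$$\hat t\ge-z-\frac{\theta N}{2n},\qquad|\hat w_j|\ge\min\Bigl\{\theta(\hat t-\tau),\frac{|M_j|}{2n}\Bigr\}.\tag{4.1}$$

Indeed, if $|\hat w_j|<\theta(\hat t-\tau)$, then all terms of the second kind with index $j$ are positive at $\hat x_n$, and $\hat w_j=-M_j/(2n)$.

Since $np\ge8$, Chebyshev's inequality shows that $np/2\le N\le3np/2$ with probability at least $1/2$. Condition on such a value of $N$. Then $z$ is independent of $(M_1,\dots,M_k)$, and $nz$ is a sum of at least $n/4$ independent signs. By symmetry and the Paley–Zygmund inequality, $-z\ge(8n)^{-1/2}\ge3\tau$ with probability at least $1/24$. In that case (4.1) gives

$$\theta(\hat t-\tau)\ge\theta\tau=(81np)^{-1}.$$

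Under the same conditioning, $EM_j^2=N/k\ge1/4$ and $EM_j^4\le N/k+3(N/k)^2\le7(N/k)^2$. So $M_j^2\ge N/(2k)$ with probability at least $1/28$. Since $k=8np^3$, this event implies $|M_j|/(2n)\ge(12np)^{-1}$. With probability at least $1/56$ it occurs for at least $k/56$ indices. By (4.1), therefore,

$$\|\hat w\|\ge\frac{(k/56)^{1/2}}{81np}\ge C^{-1}m^{1/6}n^{-2/3}$$

with probability bounded below by an absolute constant.

Reversing the signs of all observations of the second kind preserves the law of the sample and the gradients at zero. It changes $\hat w$ to $-\hat w$. At least one of the points $(\hat t,\pm\hat w)$ is at distance $\|\hat w\|$ or more from $\Gamma$, and the assertion follows. □

In this example $\psi_n-f$ is affine near $x_0$, so B1–B3 hold. Theorems 2.1 and 4.1 together establish the order (1.4).

The second example uses random subsets of a nearly orthogonal set, as in Feldman 2016. The additional requirement here is that $f$ be strongly convex on all of $S$. We meet it by working with conjugate functions.

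THEOREM 4.2. *Let $1\le d\le m\le n$, $0<\eta\le\frac12$ and $\gamma=\eta^2/(24\log(2/\eta))$. For every $\rho$ with $0<\rho\le\gamma(md)^{1/2}/n$, there is a program in $\mathscr P(m,d)$ with the following properties. The set $S$ is a polytope, $c=0$, and $Q$ has the form (1.2) with $d+1$ rows. Almost surely $\bar x(Z_n)=x_0$. Program $(\hat P_n)$ has a $16\eta\rho^2$-optimal solution $\hat x_n$ such that*

$$P\{\|\hat x_n-x_0\|\ge\rho/2\}\ge1/15.$$

PROOF. We first construct a random convex function on $\Re^d$. Let $\mathscr V$ be a maximal set of unit vectors with pairwise scalar products at most $\eta$. The caps $\{u:u\cdot v>\eta\}$, $v\in\mathscr V$, cover the sphere, and each has normalized measure at most $e^{-\eta^2d/2}$ (Ball 1997, Lemma 2.2). Hence $|\mathscr V|\ge e^{\eta^2d/2}$.

Let $\delta=\eta/(2d^{1/2})$ and $Y=\{y\in\delta\mathbb Z^d:\|y\|\le2\}$. For $V\subset\mathscr V$ define

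$$\omega_V(y)=\max\Bigl\{\tfrac12\|y\|^2,\ \max_{v\in V}v\cdot y-3\eta\Bigr\},\qquad\phi_V(w)=\max_{y\in Y}\{w\cdot y-\omega_V(y)\}.$$

The function $\phi_V$ is polyhedral, convex and 2-Lipschitz. It satisfies

$$0\le\phi_V(w)\le\tfrac12\|w\|^2-\tfrac12\operatorname{dist}(w,Y)^2,\qquad\phi_V(v)\le3\eta\quad\text{for }v\in V.\tag{4.2}$$

In particular it vanishes on the cube $[-\delta/2,\delta/2]^d$. Let $\zeta$ be uniform on this cube, so that $\|\zeta\|\le\eta/4$. Independently of $\zeta$, let $V$ contain each element of $\mathscr V$ independently with probability $\eta/2$. Put $\bar\phi(w)=E\phi_V(w+\zeta)$.

We claim that $\bar\phi-\frac14\|\cdot\|^2$ is convex on the unit ball. Fix $w_0$ in that ball, and suppose that exactly $k\ge1$ vectors $v\in\mathscr V$ satisfy

$$v\cdot w_0\ge\eta+\tfrac12\|w_0\|^2.\tag{4.3}$$

Then $w_0\ne0$, and summing (4.3) gives

$$k(2\eta)^{1/2}\|w_0\|\le k\bigl(\eta+\tfrac12\|w_0\|^2\bigr)\le(k+k^2\eta)^{1/2}\|w_0\|.$$

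Thus $k\le1/\eta$. So, with probability at least $1/2$, no element of $V$ satisfies (4.3).

Take such a $V$, and let $\|w-w_0\|\le\eta/2$. A lattice point $y$ nearest to $w+\zeta$ satisfies $\|y-w_0\|\le\eta$, so $y\in Y$. For $v\in V$, concavity gives

$$v\cdot y-\tfrac12\|y\|^2\le\eta+(v-w_0)\cdot(y-w_0)\le3\eta.$$

Hence $\omega_V(y)=\frac12\|y\|^2$, and by (4.2),

$$\phi_V(w+\zeta)=\tfrac12\|w+\zeta\|^2-\tfrac12\operatorname{dist}(w+\zeta,\delta\mathbb Z^d)^2.$$

The distance on the right has the law of $\|\zeta\|$, so the mean of this expression over $\zeta$ is $\frac12\|w\|^2$. All other sets $V$ contribute convex functions to $\bar\phi$. Therefore $\bar\phi-\frac14\|\cdot\|^2$ is convex near every $w_0$, which proves the claim.

Now let $B=\lfloor m/d\rfloor\ge m/(2d)$ and $\tau=\rho B^{-1/2}\le\sqrt2\gamma d/n$. It suffices to work in $\Re^{Bd}$. Write $x=(x^1,\dots,x^B)$ with $x^l\in\Re^d$, and let $S$ be the product of $B$ copies of $\tau\operatorname{conv}(\{0\}\cup\mathscr V)$. For each $l$, with probability $4\tau$, a scenario belongs to block $l$ and has cost

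$$Q(x,\xi)=\tfrac12\tau\,\phi_V(x^l/\tau+\zeta).$$

Otherwise $Q=0$. This is possible because $4\tau B\le6\gamma m/n\le1$.

Assumptions D1 and D2 are immediate. The claim shows that $f(x)=2\tau^2\sum_l\bar\phi(x^l/\tau)$ satisfies D3. Almost every $Q(\cdot,\xi)$ is nonnegative and vanishes near zero. So $x_0=0$, D4 holds and $Z_n=0$.

Each scenario cost is the support function of one of finitely many polytopes in $\Re^{d+1}$, evaluated at $(x^l+\tau\zeta,1)$. Let the columns of $W$ be the normals of inequalities describing all these polytopes. Each polytope then equals $\{u:W^Tu\le q\}$ for a suitable $q$, and linear programming duality gives the form (1.2).

It remains to choose $\hat x_n$. Call a block *good* if it receives at most $8n\tau$ observations and some $v\in\mathscr V$ belongs to all their sets $V$. By Markov's inequality, the first requirement holds with probability at least $1/2$. Given such a number of observations, the elements of $\mathscr V$ meet the second requirement independently, each with probability at least

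$$(\eta/2)^{8n\tau}\ge(\eta/2)^{12\gamma d}=e^{-\eta^2d/2}\ge1/|\mathscr V|.$$

A block is therefore good with probability at least $(1-e^{-1})/2>3/10$. It follows that at least $B/4$ blocks are good with probability at least $1/15$.

On each good block put $\hat x_n^l=\tau v$, where $v$ is a common element. On the other blocks put $\hat x_n^l=0$. For a common element, (4.2) gives $\phi_V(v+\zeta)\le4\eta$, and so

$$\psi_n(\hat x_n)\le n^{-1}B\cdot8n\tau\cdot2\tau\eta=16\eta\rho^2,$$

while $\min_S\psi_n=0$. If at least $B/4$ blocks are good, then $\|\hat x_n\|\ge\rho/2$. □

The kinks of these scenario costs lie in finitely many hyperplanes, shifted by a vector uniformly distributed on a cube. A ball of radius $t$ thus meets a kink with probability $O(t)$. Each of these programs therefore satisfies conditions C1–C4 of Shapiro 1993, §4, and hence B1–B3.

We can now state the characterization. Say that (1.1) *holds uniformly* over a sequence of classes if it holds whenever the $n$th program is taken from the $n$th class and $\hat x_n$ is $\epsilon_n$-optimal with $\epsilon_n=o_p(n^{-1})$.

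THEOREM 4.3. *Let $1\le d_n\le m_n$.*

(i) *Expansion (1.1) holds uniformly over $\mathscr P(m_n,d_n)$ if and only if $m_n=o(n)$ and $m_nd_n=O(n)$.*

(ii) *It holds uniformly over $\mathscr P_s(m_n,d_n)$ if and only if $m_n=o(n)$.*

(iii) *If $m_n\le n$, then $\hat x_n-x_0=O_p(n^{-1/2})$ holds uniformly over $\mathscr P(m_n,d_n)$, in the same sense, if and only if $m_nd_n=O(n)$.*

PROOF. If $\epsilon_n=o_p(n^{-1})$, there are constants $\epsilon_n'=o(n^{-1})$ with $P\{\epsilon_n>\epsilon_n'\}\to0$. On the exceptional event replace $\hat x_n$ by an exact solution. Sufficiency in (i), (ii) and (iii) then follows from Theorems 3.2, 2.1 and 3.1, respectively. For (iii) we also use $\|\bar x(Z_n)-x_0\|\le\|Z_n\|$.

Suppose that $m_n/n$ is bounded away from zero along a subsequence. Theorem 4.1, with $m=\min\{m_n,n\}$, shows that (1.1) fails for both classes.

Suppose next that $m_n\le n$ and $m_nd_n/n\to\infty$ along a subsequence. Let $\eta_n\to0$ so slowly that $\rho_n=\eta_n^{-1/4}n^{-1/2}$ is admissible in Theorem 4.2. The resulting solutions are $16\eta_n^{1/2}n^{-1}$-optimal. Yet, with probability at least $1/15$,

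$$n^{1/2}\|\hat x_n-\bar x(Z_n)\|=n^{1/2}\|\hat x_n-x_0\|\ge\tfrac12\eta_n^{-1/4}\to\infty.$$

This proves the remaining necessity statements. □

These are worst-case results, and the programs in Theorems 4.1 and 4.2 depend on $n$. The necessity of $md=O(n)$ uses the tolerance $o_p(n^{-1})$ allowed in Shapiro's theorem, and it places no bound on the number of columns of $W$. For exact solutions over $\mathscr P(m,d)$, we have shown that (1.3) is sufficient and that $m=o(n)$ is necessary. This settles the case of bounded $d$, but the threshold for exact solutions with growing $d$ remains open.
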